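# Testing for Treatment Effect Heterogeneity with an Inconsistent Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the asymptotic size of two tests for treatment effect heterogeneity proposed by Ramirez-Cuellar (2023). Both compare squared moduli of empirical characteristic functions. One takes critical values from the recentered bootstrap, and the other permutes the data after estimating the average treatment effect. The statistic can be degenerate, and the bootstrap is then inconsistent. I show that the bootstrap test nevertheless controls size in balanced experiments, uniformly over outcome distributions and weighting functions that satisfy a Lyapunov condition, if and only if its level is at most $2\Phi(-1)\approx0.317$. The proof uses Gaussian isoperimetry. At the 5% level, size control persists near balance, but fails when the smaller arm has less than 29.9% of the units. The permutation test has asymptotic size one. For outcomes with mass points and a large scale, its 5% version rejects a true null 32.7% of the time. This calculation predicts all nine disagreements between the two tests in the original microcredit application.

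## 1 Introduction

Researchers who evaluate a program often ask whether it helps everyone by the same amount. If it does, the outcome distribution of the treated is a shift of that of the controls. The shift is unknown, so a test must either estimate it or eliminate it. Ramirez-Cuellar (2023) eliminates it by comparing weighted integrals of the squared modulus of the characteristic function across the two arms.

That paper offers two ways to obtain critical values. Its bootstrap test never estimates the shift, whereas its permutation test first aligns the arms by the difference in means. The simulations there find little to choose between them. In the application, however, the bootstrap rejects for 13 of 40 outcomes and the permutation test for 22, although the statistic is the same. This paper asks which of the two tests controls size.

Existing theory casts suspicion on the bootstrap. The statistic is a difference of two V-statistics whose linear terms can vanish, as they do for a binary outcome with mean one half. The ordinary bootstrap is known to fail for such statistics. I find that in a balanced experiment its error is always in the conservative direction, at every level up to 0.317 and at no higher level. This holds whether the statistic is nondegenerate, degenerate or in between, and it requires no pretest or tuning parameter. The argument shows that, in a Gaussian approximation, each tail of the rejection region lies far from its own reflection. The Gaussian isoperimetric inequality then bounds its probability.

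I next consider unbalanced experiments. The guarantee extends to an interval of treatment shares around one half, and a second-order expansion gives explicit shares beyond which it fails. Finally, I show that the permutation test can fail even under exact balance, because an error in the estimated shift splits each mass point of the outcome in two.

The paper adds to work on testing for a constant treatment effect (Henze, Klar and Zhu, 2005; Ding, Feller and Miratrix, 2016; Chung and Olivares, 2021; Lu and Song, 2026). Ding et al. and Chung and Olivares show that plugging an estimated shift into a permutation test can distort its size. Their Kolmogorov–Smirnov statistic depends on the estimate. The failure here occurs for a statistic that does not.

The paper also relates to the bootstrap theory of U- and V-statistics. Bickel and Freedman (1981) prove consistency in the nondegenerate case, and Romano and Shaikh (2012) prove uniform validity when the linear term dominates. Bretagnolle (1983) establishes the failure under degeneracy. Arcones and Giné (1992) and Chen and Fang (2019) repair it by changing the bootstrap. I leave the procedure unchanged and evaluate its asymptotic size along drifting sequences, as in Andrews and Guggenberger (2010). The closest results that I know concern conservative Wald tests at singular points of finite-dimensional models (Glonek, 1993; Drton and Xiao, 2016). Validity below a threshold level also appears, for a different reason, in the $t$-test of Bakirov and Székely (2006).

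Section 2 defines the tests, Section 3 states the results, Section 4 returns to the application, and Section 5 concludes. Appendix A contains the proofs.

## 2 Setup

There are $n$ units with treatment indicators $D_i$, potential outcomes $Y_i(0),Y_i(1)$, and observed outcomes $Y_i=Y_i(D_i)$. Outcomes may be vectors. Arm $d$ has $n_d$ units, and I condition on the assignments throughout.

**Assumption 2.1 (Sampling and assignment).** The pairs $(Y_i(0),Y_i(1))$ are i.i.d. and independent of the assignments, and $n_d/n\to\pi_d\in(0,1)$ for $d=0,1$.

The null hypothesis is
$$H_0:\ Y(1)\overset{d}{=}Y(0)+\tau\quad\text{for some }\tau .$$
Under $H_0$, the variables $Z_i=Y_i-\tau D_i$ are i.i.d.

Let $w$ be a probability density, and let $k(y)=\int\cos(t'y)w(t)\,dt$. Stable densities give $k(y)=\exp(-|y|^\theta)$ with $0<\theta\le2$. If $\varphi_{n,d}$ is the empirical characteristic function in arm $d$, the statistic of Ramirez-Cuellar (2023) is
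$$L_n=\int\left(|\varphi_{n,1}|^2-|\varphi_{n,0}|^2\right)w\,dt=\frac1{n_1^2}\sum_{D_i=D_j=1}k(Y_i-Y_j)-\frac1{n_0^2}\sum_{D_i=D_j=0}k(Y_i-Y_j).$$

Each test rejects when $L_n$ is below the $\alpha/2$ quantile or above the $1-\alpha/2$ quantile of a reference distribution.

* The **bootstrap test** draws $n$ pairs $(D_i,Y_i)$ with replacement, computes $L_n^*$, and uses the conditional distribution of $L_n^*-L_n$.
* The **permutation test** adds the difference in means $\hat\tau$ to each control outcome, and uses the distribution of the statistic over permutations of the treatment labels.

I ignore simulation error in these distributions. Resamples with an empty arm have vanishing probability and can be treated arbitrarily.

To measure degeneracy, use the real inner product $\langle f,h\rangle=\operatorname{Re}\int f\bar h\,w\,dt$. Let $\varphi$ be the characteristic function of $Z_i$, and define
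$$\xi_i(t)=e^{\mathrm it'Z_i}-\varphi(t),\qquad g_i=\langle\varphi,\xi_i\rangle .$$
With $\bar\xi_d$ the average of $\xi_i$ in arm $d$, the null hypothesis gives
$$L_n=2\langle\varphi,\bar\xi_1-\bar\xi_0\rangle+\|\bar\xi_1\|^2-\|\bar\xi_0\|^2. \tag{1}$$
Set
$$\sigma^2=\mathbb Eg_1^2,\qquad\omega^2=\mathbb E\langle\xi_1,\xi_2\rangle^2,\qquad v^2=n\sigma^2+\omega^2,\qquad\rho_n=\omega/v .$$
The linear term in (1) dominates the fluctuations when $\rho_n\to0$, and it vanishes when $\rho_n=1$.

The outcome distribution, its dimension and $w$ may all change with $n$, subject to one restriction.

**Assumption 2.2 (Lyapunov condition).** We have $v>0$ and
$$\ell_n=\frac{n\,\mathbb Eg_1^4}{v^4}+\frac{\mathbb E\|\xi_1\|^4}{nv^2}\to0 .$$

Since $\|\xi_1\|\le2$, this holds for every fixed $w$ and every fixed distribution other than a point mass. No moments of the outcome are needed. More generally, it holds when $g_1$ is zero or has kurtosis $o(n)$, and $nv^2\to\infty$. It allows any behavior of $\rho_n$. It excludes, for example, a binary outcome with a bounded expected number of successes.

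A *null sequence* is a sequence of experiments, with sample sizes tending to infinity, that satisfies $H_0$ and Assumptions 2.1 and 2.2. The *asymptotic size* $\mathrm{Sz}(\alpha,\pi_1)$ of the bootstrap test is the supremum of $\limsup\mathbb P(\text{reject})$ over null sequences with limiting share $\pi_1$.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $\bar\Phi=1-\Phi$. For a matrix, $\|\cdot\|$ is the Frobenius norm.

## 3 The size of the tests based on the characteristic function

### 3.1 The bootstrap test

The following theorem is the main result. Let $\alpha_0=2\bar\Phi(1)=0.3173\ldots$

**Theorem 3.1.** *Let $\alpha\in(0,1)$ and $z=\Phi^{-1}(1-\alpha/2)$.*

*(a) $\mathrm{Sz}(\alpha,1/2)=\alpha$ if and only if $\alpha\le\alpha_0$. For these levels, every null sequence with $\pi_1=1/2$ and $\liminf\rho_n>0$ has $\limsup\mathbb P(\mathrm{reject})<\alpha$.*

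*(b) If $\alpha<\alpha_0$, there is $\delta_\alpha>0$ such that $\mathrm{Sz}(\alpha,\pi_1)=\alpha$ whenever $|\pi_1-1/2|\le\delta_\alpha$.*

*(c) $\mathrm{Sz}(\alpha,\pi_1)>\alpha$ whenever*
$$z^4(\pi_1-\pi_0)^2>4(z^2-1)\pi_0\pi_1. \tag{2}$$
*Moreover, $\liminf_{\pi_1\to0}\mathrm{Sz}(\alpha,\pi_1)>1/3$ for every $\alpha$. Binary outcomes suffice for both statements.*

The proof is in Appendix A.4.

The strict inequality in (a) reflects the inconsistency of the bootstrap: whenever the quadratic term matters, the test is conservative. At the 5% level, (2) holds when $\pi_1$ lies outside $[0.299,0.701]$. The proof of (b) does not give a numerical value for $\delta_\alpha$, and I do not determine the largest possible one.

### 3.2 Asymptotic behavior

Theorem 3.1 rests on three results about a Gaussian version of the test. Take a dimension $r$, a vector $a\in\mathbb R^r$ and a symmetric $r\times r$ matrix $A$, not both zero. Put
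$$f(x)=a'x+x'Ax,\qquad Q(x_1,x_0)=f(x_1/\sqrt{\pi_1})-f(x_0/\sqrt{\pi_0}).$$
Let $N=(N_1,N_0)$ and $G=(G_1,G_0)$ be independent standard normal vectors in $\mathbb R^{2r}$. The variable $Q(N)$ plays the role of $L_n$, and $Q(N+G)$ that of $L_n^*$. The bootstrap tail probability and the rejection probability at level $2\bar\Phi(z)$ are
$$p=\mathbb P\{Q(N+G)\ge2Q(N)\mid N\},\qquad\mathcal R(z;a,A)=\mathbb P\{p\le\bar\Phi(z)\}+\mathbb P\{p\ge\Phi(z)\}.$$

**Proposition 3.2.** *For every null sequence there are $(a_n,A_n)$, with $|a_n|=2\sqrt{1-\rho_n^2}+o(1)$ and $\|A_n\|=\rho_n+o(1)$, such that the bootstrap test at level $2\bar\Phi(z)$ satisfies*
$$\mathcal R(z'';a_n,A_n)-o(1)\le\mathbb P(\mathrm{reject})\le\mathcal R(z';a_n,A_n)+o(1)$$
*for all $0<z'<z<z''$. For binary outcomes one can take $r=1$.*

The proof is in Appendix A.1. The dimension $r$ may diverge, so the next inequality has to be free of it.

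**Theorem 3.3.** *If $\pi_1=1/2$ and $z\ge1$, then*
$$\lim_{z'\uparrow z}\ \sup_{r,a,A}\mathcal R(z';a,A)\le2\bar\Phi(z).$$
*For each $c>0$, the inequality is strict if the supremum is restricted to $\|A\|\ge c|a|$.*

The proof is in Appendix A.2. To see where the threshold comes from, consider $r=1$. The bootstrap then effectively multiplies a correctly standardized statistic by a random factor. Balance makes this factor and its reciprocal equally likely. Small errors of this kind raise the reported tail probability where $u\mapsto\bar\Phi(e^u)$ is convex, which is where $e^u\ge1$.

For general $\pi_1$ and $a\ne0$, rescale $Q$ so that $Q(x)=e'x+\frac12x'Hx$ with $|e|=1$. This leaves $p$ unchanged. Define
$$\kappa=e'He,\qquad\beta=He-\kappa e,\qquad H_\perp=(I-ee')H(I-ee'),$$
and let $\epsilon^2=\|H\|^2=\kappa^2+2|\beta|^2+\|H_\perp\|^2$.

**Proposition 3.4.** *As $\epsilon\to0$, uniformly in $r$, $e$, $H$ and in $z$ in compact subsets of $(0,\infty)$,*
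$$\mathcal R(z;a,A)=2\bar\Phi(z)-z\phi(z)\left\{4(z^2-1)|\beta|^2+\|H_\perp\|^2-z^4\kappa^2\right\}+o(\epsilon^2). \tag{3}$$
*In addition, $\pi_0\pi_1\kappa^2\le(\pi_1-\pi_0)^2|\beta|^2$. If $r=1$, equality holds and $H_\perp=0$.*

The proof is in Appendix A.3. It follows that the expression in braces can be negative exactly when (2) holds.

### 3.3 The permutation test

For the permutation test, take scalar outcomes, $n_1=n_0$ and $k(y)=\exp(-|y|^\theta)$ with any fixed $\theta\in(0,2]$. Let $U_n^{\rm boot}$ and $U_n^{\rm perm}$ be the two reference distribution functions evaluated at $L_n$.

**Theorem 3.5.** *(a) Let $\zeta$ have a fixed distribution with finite variance, let $m(x)=\mathbb P(\zeta=x)$, and suppose that $\operatorname{Var}m(\zeta)>0$. Let $Y(0)=h_n\zeta$ with $h_n/\sqrt n\to\infty$. Under $H_0$ and Assumption 2.1, this is a null sequence, $U_n^{\rm boot}$ is asymptotically uniform, and*
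$$U_n^{\rm perm}=\Phi\{2\Phi^{-1}(U_n^{\rm boot})\}+o_P(1). \tag{4}$$
*The permutation test at level $2\bar\Phi(z)$ therefore has limiting rejection probability $2\bar\Phi(z/2)$.*

*(b) There is a null sequence along which, for every $\alpha\in(0,1)$, the rejection probability tends to one for the permutation test and to $\alpha$ for the bootstrap test.*

The proof is in Appendix A.5.

The condition on $m$ holds for any outcome that has both a mass point and a continuous part, such as business revenue with many zeros. The condition on $h_n$ says that the standard error of $\hat\tau$ is large relative to the width of $k$, which is one unit of the outcome. At the 5% level, the limit in (a) is 32.7%.

## 4 Application

Table 5 of Ramirez-Cuellar (2023) reports $U_n^{\rm boot}$ and $U_n^{\rm perm}$ for 40 outcomes of a microcredit experiment in Bosnia and Herzegovina. The tests disagree at the 5% level for nine outcomes, and in each case only the permutation test rejects. All nine measure money or hours, for which zeros and rounded answers are common. Table 1 compares the reported permutation values with the prediction (4), which has no free parameter.

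**Table 1.** Cumulative probabilities, in percent, for the outcomes on which the tests disagree.

| Outcome | Bootstrap, reported | Permutation, predicted | Permutation, reported |
|---|---:|---:|---:|
| Business revenue | 95.20 | 99.96 | 99.95 |
| Business expenses | 97.40 | 99.99 | 100.00 |
| Business profit | 96.50 | 99.99 | 99.95 |
| Durable consumption | 7.10 | 0.17 | 0.25 |
| Nondurable consumption | 12.05 | 0.95 | 1.65 |
| Food consumption | 88.80 | 99.25 | 99.50 |
| Alcohol and tobacco | 3.90 | 0.02 | 0.00 |
| Savings | 8.95 | 0.36 | 0.50 |
| Hours worked in business | 92.70 | 99.82 | 99.85 |

Equation (4) predicts all nine additional rejections, and each predicted value is within one percentage point of the reported one. The comparison uses only the published table, and the arms of that experiment are only approximately equal. Still, it suggests that these rejections come from the alignment step and should not be read as further evidence of heterogeneity.

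## 5 Conclusion

Whether a test estimates the average treatment effect can decide its validity, even when its statistic does not depend on that effect. The permutation test has asymptotic size one. The bootstrap test has correct asymptotic size at conventional levels in balanced and nearly balanced experiments, including the cases in which the bootstrap is inconsistent. I conjecture that it has correct size whenever (2) fails. Proposition 3.4 verifies this to second order near the linear case.

## Appendix A Proofs

### A.1 Proof of Proposition 3.2

The proof compares the moments of $p_n=\mathbb P^*(L_n^*\ge2L_n)$ with those of $p$, where $\mathbb P^*$ is the bootstrap probability. Both $L_n$ and $L_n^*$ are unchanged when $Y_i$ is replaced by $Z_i$. Let $\Sigma$ be the covariance operator of $\xi_1$, and let $m_4=\mathbb E\|\xi_1\|^4$. Then $\sigma^2=\langle\varphi,\Sigma\varphi\rangle$ and $\omega^2=\operatorname{tr}\Sigma^2$.

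*Step 1: Conditioning on the resampling weights.* Fix $B$ and draw $B$ independent bootstrap samples. For $b\ge1$, let $u_i^b$ be the number of copies of unit $i$ in sample $b$, divided by the size of its arm in that sample. Let $u_i^0=1/n_{D_i}$ and $W_i=n\max_bu_i^b$. Moments of the multinomial distribution give
$$n_d\sum_{D_i=d}u_i^bu_i^{b'}=1+\mathbf 1\{b=b'\ge1\}+O_P(n^{-1/2}),\qquad\sum_iW_i^4=O_P(n). \tag{5}$$
The weights are independent of the outcomes. I may therefore condition on them and treat the bounds in (5) as deterministic.

Let $L^b$ be (1) evaluated at $\bar\xi_d^{\,b}=\sum_{D_i=d}u_i^b\xi_i$, and let $T^b=n(L^b-2L^0)/v$. Then
$$\mathbb Ep_n^B=\mathbb P(T^1\ge0,\dots,T^B\ge0).$$
Suppressing $b$ in the coefficients, we can write
$$T^b=\sum_ic_ig_i+\sum_{i\ne j}c_{ij}\langle\xi_i,\xi_j\rangle+\sum_ic_{ii}\|\xi_i\|^2,\qquad|c_i|\le\frac{6W_i}v,\quad|c_{ij}|\le\frac{3W_iW_j}{nv}.$$
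By (5), $\sum_ic_{ii}=O(n^{-1/2}/v)$. The last sum in $T^b$ thus has squared mean and variance $O\{m_4/(nv^2)\}=o(1)$. The same is true for Gaussian $\xi_i$ with covariance $\Sigma$, whose fourth moment is at most $3m_4$.

*Step 2: Gaussian replacement.* I apply Lindeberg's method to the first two sums, as in Rotar' (1979). Replace the $\xi_i$ one at a time by independent centered Gaussian elements with covariance $\Sigma$. The part that involves $\xi_i$ is
$$\Delta_i=\Big\langle c_i\varphi+2\sum_{j\ne i}c_{ij}\xi_j,\ \xi_i\Big\rangle .$$
At every stage of the replacement,
$$\mathbb E\Delta_i^2=c_i^2\sigma^2+4\omega^2\sum_{j\ne i}c_{ij}^2\le CW_i^2/n .$$
Conditioning on $\xi_i$ and using $\langle\xi_i,\Sigma\xi_i\rangle\le\omega\|\xi_i\|^2$ also gives
$$\mathbb E\Delta_i^4\le CW_i^4\left(\frac{\mathbb Eg_1^4}{v^4}+\frac{\omega^2m_4}{n^2v^4}+\frac{m_4^2}{n^3v^4}\right)\le\frac{CW_i^4(\ell_n+\ell_n^2)}n .$$
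Hence $\sum_i\mathbb E|\Delta_i|^3=O(\sqrt{\ell_n})$ by the Cauchy–Schwarz inequality.

Take a function on $\mathbb R^B$ with three bounded derivatives and expand it at each replacement. The first- and second-order terms agree, because each $\Delta_i$ is linear in $\xi_i$. The remainders sum to $o(1)$. The expectation of this function of $(T^1,\dots,T^B)$ therefore changes by $o(1)$.

*Step 3: The Gaussian model.* With Gaussian $\xi_i$, the vectors $(\sqrt n\,\bar\xi_d^{\,b})_{0\le b\le B}$ are independent across arms and Gaussian with covariance $\Gamma_{n,d}\otimes\Sigma$. By (5), $\Gamma_{n,d}$ converges to the matrix with entries $(1+\mathbf 1\{b=b'\ge1\})/\pi_d$.

Represent these vectors by applying $\Gamma_{n,d}^{1/2}$ to independent Gaussian elements $X_j$ with covariance $\Sigma$. Each $T^b$ is then a linear combination of a fixed number of variables $\sqrt n\langle\varphi,X_j\rangle/v$ and $\langle X_j,X_{j'}\rangle/v$, all with variance at most 2. Replacing $\Gamma_{n,d}$ by its limit changes the coefficients by $o(1)$. The mean of $T^b$ is $o(1)$ before this change and zero after it. So the change is $o(1)$ in $L^2$.

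The resulting variables have the joint distribution of $Q(N+G^b)-2Q(N)$, with independent copies $G^b$ of $G$ and
$$a_n=2\sqrt n\,\Sigma^{1/2}\varphi/v,\qquad A_n=\Sigma/v .$$
For each $n$, retain enough eigenvectors of $\Sigma$ to make the further $L^2$ error $o(1)$. The norms of $a_n$ and $A_n$ are then as stated. For binary outcomes, $\Sigma$ has rank one.

*Step 4: Rejection probabilities.* A polynomial $T$ of degree at most two in normal variables satisfies $\mathbb P\{|T|\le\eta(\mathbb ET^2)^{1/2}\}\le C\sqrt\eta$, with an absolute constant (Carbery and Wright, 2001). The variables in Step 3 have second moments bounded away from zero, since $|a_n|^2/4+\|A_n\|^2\to1$.

Smooth approximation of the indicator of an orthant now gives $\mathbb Ep_n^B-\mathbb Ep^B\to0$ for every $B$. It also gives $\mathbb P(L_n^*=2L_n)\to0$. By polynomial approximation, $\mathbb E\psi(p_n)-\mathbb E\psi(p)\to0$ for every continuous $\psi$ on $[0,1]$.

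Rejection implies $p_n\le\bar\Phi(z)$ or $p_n\ge\Phi(z)$. Conversely, the test rejects if $p_n<\bar\Phi(z)$ or $p_n-\mathbb P^*(L_n^*=2L_n)>\Phi(z)$. Choosing $\psi$ between the relevant indicators completes the proof. ∎

### A.2 Proof of Theorem 3.3

For vectors $M,S,W$ with $S\pm W\ne0$, and with $x_+=\max(x,0)$, define
$$\Psi(M,S,W)=\frac12\bar\Phi\left(\frac{[M'(S-W)]_+}{|S+W|}\right)+\frac12\bar\Phi\left(\frac{[M'(S+W)]_+}{|S-W|}\right).$$

**Lemma A.1.** *Let $z\ge1$ and $|M|\le z$. Then $\Psi\ge\bar\Phi(z)$. For each $\delta>0$ there is $\eta=\eta(z,\delta)>0$ such that $\Psi\ge\bar\Phi(z)+\eta$ if, in addition, $|M|\le z-\delta$ or $|W|\ge\delta|S|$.*

*Proof.* Write $e^u=|S-W|/|S+W|$. By the Cauchy–Schwarz inequality,
$$2\Psi\ge\bar\Phi(ze^u)+\bar\Phi(ze^{-u}).$$
The right side is even in $u$. Its derivative, $ze^{-u}\phi(ze^{-u})-ze^u\phi(ze^u)$, has the sign of $z^2\sinh(2u)-2u$, which is positive for $u>0$. Hence $\Psi\ge\bar\Phi(z)$.

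Equality requires that $u=0$, that $|M|=z$, and that $S-W$ and $S+W$ both point in the direction of $M$. It therefore requires $|M|=z$ and $W=0$.

For the second claim, invariance under rotations and under scaling of $(S,W)$ lets us take all three vectors in $\mathbb R^3$, with $|S|^2+|W|^2=1$. Suppose that $\Psi\to\bar\Phi(z)$ along a sequence satisfying the constraints, and pass to a convergent subsequence. If both $S\pm W$ are nonzero in the limit, continuity contradicts the conditions for equality. Otherwise one argument of $\bar\Phi$ tends to zero. Then $\liminf\Psi\ge1/4>\bar\Phi(1)\ge\bar\Phi(z)$, again a contradiction. ∎

*Step 1: A formula for $p$.* Let
$$U=\frac{N_1+N_0}{\sqrt2},\qquad V=\frac{N_1-N_0}{\sqrt2},$$
and define $\tilde U,\tilde V$ from $G$ in the same way. These four vectors are independent and standard normal. Put $S=a+2AU$ and $W=2A\tilde U$. Because $\pi_1=\pi_0$,
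$$Q(N)=2S'V,\qquad Q(N+G)=2(S+W)'(V+\tilde V).$$
Thus $Q(N+G)\ge2Q(N)$ if and only if $(S+W)'\tilde V\ge(S-W)'V$.

Condition on $U$. Then $S\pm W\ne0$ almost surely, and integrating over $\tilde V$ gives
$$p=p(V)=\mathbb E_W\,\bar\Phi\left(\frac{V'(S-W)}{|S+W|}\right).$$
This function is continuous and satisfies $p(-V)=1-p(V)$. The two tails in $\mathcal R$ therefore have the same probability.

*Step 2: A midpoint inequality.* For all real $x$ and $y$,
$$\bar\Phi(x+y)+\bar\Phi(x-y)\ge2\bar\Phi(x_+).$$
Indeed, for $x\ge0$ the left side is nondecreasing in $|y|$, and for $x<0$ it is at least 1. Since $W$ and $-W$ have the same distribution, it follows that for any vectors $V_1,V_2$,
$$\frac{p(V_1)+p(V_2)}2\ge\mathbb E_W\,\Psi\left(\frac{V_1+V_2}2,S,W\right). \tag{6}$$

*Step 3: Isoperimetry.* I claim that, for $y>0$,
$$\inf_{|M|\le y}\mathbb E_W\Psi(M,S,W)>u\quad\Longrightarrow\quad\mathbb P(p\le u\mid U)\le\bar\Phi(y). \tag{7}$$
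Let $R=\{V:p(V)\le u\}$. By (6), any $V_1,V_2\in R$ satisfy $|V_1+V_2|>2y$. So the $2y$-neighborhood of $R$ is disjoint from $-R$.

The Gaussian isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975) states that the $t$-neighborhood of a set of standard Gaussian measure $\Phi(x)$ has measure at least $\Phi(x+t)$. If $R$ has positive measure $\Phi(x)$, then so does $-R$, and
$$\Phi(x+2y)\le1-\Phi(x)=\Phi(-x).$$
Hence $x\le-y$, which proves (7).

For $0<\delta<z$, Lemma A.1 and (7) give
$$\mathbb P\{p\le\bar\Phi(z)+\eta(z,\delta)/2\mid U\}\le\bar\Phi(z-\delta). \tag{8}$$
The constants do not depend on $r$, $a$, $A$ or $U$. Letting $z'\uparrow z$ and then $\delta\downarrow0$ proves the first assertion.

*Step 4: Strictness.* Suppose that $\|A\|\ge c|a|$. Since $\mathbb E|S|^2=|a|^2+4\|A\|^2$, there is $C=C(c)$ such that the event $\{|S|\le C\|A\|\}$ has probability at least $1/2$. Also, $\mathbb E|W|^2=4\|A\|^2$ and $\mathbb E|W|^4\le3(\mathbb E|W|^2)^2$. The Paley–Zygmund inequality then gives $\mathbb P(|W|\ge\|A\|)\ge3/16$.

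On the event $\{|S|\le C\|A\|\}$, Lemma A.1 therefore yields $\mathbb E_W\Psi\ge\bar\Phi(z)+\eta_1$ for $|M|\le z$, where $\eta_1=3\eta(z,1/C)/16$. Because $x\phi(x)<1/4$, multiplying $M$ by $\lambda\ge1$ lowers $\Psi$ by at most $(\log\lambda)/4$. By (7), on the same event,
$$\mathbb P\{p\le\bar\Phi(z)+\eta_1/2\mid U\}\le\bar\Phi(ze^{\eta_1}).$$
Using (8) on the complement bounds the restricted limit by $\bar\Phi(z)+\bar\Phi(ze^{\eta_1})<2\bar\Phi(z)$. ∎

### A.3 Proof of Proposition 3.4

Here $\tilde O$ denotes a uniform bound that omits powers of $\log(1/\epsilon)$.

*Step 1: The quantile of a quadratic form.* For a unit vector $u$, the variable $u'G+\frac12G'HG$ has mean $\frac12\operatorname{tr}H$. Its cumulant of order $j\ge2$ is
$$\tfrac12(j-1)!\operatorname{tr}H^j+\tfrac12\,j!\,u'H^{j-2}u .$$
For $j\ge3$ and $\epsilon\le1$, this is at most $j!\,\epsilon^{j-2}$ in absolute value. Diagonalizing $H$ shows that the characteristic function has modulus at most $\exp[-t^2/\{2(1+\epsilon^2t^2)\}]$.

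Use the cumulant series for $|t|\le\epsilon^{-1/4}$ and the modulus bound for $\epsilon^{-1/4}\le|t|\le\epsilon^{-3}$. Esseen's smoothing inequality then shows that the Edgeworth expansion through order $\epsilon^2$ has uniform error $O(\epsilon^3)$. Its Cornish–Fisher inversion (Hall, 1992, Chapter 2) gives the $\Phi(z)$ quantile as
$$z+\frac{\operatorname{tr}H}2+\frac{z^2-1}2u'Hu+\frac z4\|H\|^2+\frac{z^3-3z}2|Hu|^2-\frac{2z^3-5z}4(u'Hu)^2+O(\epsilon^3). \tag{9}$$
At $u=e$, the three terms of order $\epsilon^2$ sum to
$$J=\tfrac12(z^3-2z)|\beta|^2+\tfrac14z\|H_\perp\|^2 .$$

*Step 2: The rejection boundary.* Write $N=ye+X$ with $X\perp e$, so that $y$ and $X$ are independent. Put $\chi=X'H_\perp X-\operatorname{tr}H_\perp$. Gaussian tail bounds show that, outside an event of probability $O(\epsilon^3)$,
$$y=\tilde O(1),\qquad|\beta'X|+|H_\perp X|+|\chi|=\tilde O(\epsilon).$$
The expansions in this step hold outside that event.

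Given $N$, we have $Q(N+G)-Q(N)=\gamma'G+\frac12G'HG$, where
$$\gamma=e+HN=(1+\kappa y+\beta'X)e+y\beta+H_\perp X .$$
With $u=\gamma/|\gamma|$, Taylor expansion gives
$$|\gamma|=1+\kappa y+\beta'X+\tfrac12|y\beta+H_\perp X|^2+\tilde O(\epsilon^3),$$
$$u'Hu=\kappa+2\beta'(y\beta+H_\perp X)+\tilde O(\epsilon^3).$$
Apply (9) to $u$ and $H/|\gamma|$, and multiply by $|\gamma|$. The upper critical value is
$$q=z|\gamma|+\tfrac12\operatorname{tr}H+\tfrac12(z^2-1)u'Hu+J+\tilde O(\epsilon^3),$$
and $p\le\bar\Phi(z)$ if and only if $Q(N)\ge q$.

Now $Q(N)=y+\frac12\kappa y^2+y\beta'X+\frac12X'H_\perp X$. Substituting $y=z+h$ gives
$$Q(N)-q=h\left(1+\beta'X+\tfrac12\kappa h\right)-h_1-h_2+\tilde O(\epsilon^2|h|+\epsilon^3),$$
where
$$h_1=\kappa z^2-\tfrac12\chi,\qquad h_2=\tfrac12z|z\beta+H_\perp X|^2+(z^2-1)\beta'(z\beta+H_\perp X)+J .$$
This difference equals $h+\tilde O(\epsilon)$, so it can change sign only where $h=\tilde O(\epsilon)$. There, $\kappa h^2=\tilde O(\epsilon^3)$. Put
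$$h^*=h_1+h_2-h_1\beta'X .$$
Then $Q(N)-q$ has the sign of $h-h^*$ unless $|h-h^*|=\tilde O(\epsilon^3)$.

*Step 3: Integration.* The variable $h^*$ depends only on $X$. The upper rejection probability is therefore
$$\mathbb E\bar\Phi(z+h^*)+\tilde O(\epsilon^3)=\bar\Phi(z)-\phi(z)\left(\mathbb Eh^*-\tfrac12z\,\mathbb Eh_1^2\right)+\tilde O(\epsilon^3).$$
By symmetry, $\mathbb E[h_1\beta'X]=0$. The other moments are
$$\mathbb Eh_1=\kappa z^2,\qquad\mathbb Eh_1^2=\kappa^2z^4+\tfrac12\|H_\perp\|^2,\qquad\mathbb Eh_2=2z(z^2-1)|\beta|^2+\tfrac34z\|H_\perp\|^2 .$$
For the lower tail, replace $Q(x)$ by $-Q(-x)$, which changes $H$ to $-H$. In the sum of the two tails the terms linear in $\kappa$ cancel, and (3) follows.

*Step 4: The role of the treatment share.* Let $\hat a=a/|a|$ and $\tilde A=2A/(|a|\sqrt{\pi_0\pi_1})$. Then
$$e=(\sqrt{\pi_0}\,\hat a,\,-\sqrt{\pi_1}\,\hat a),\qquad H=\operatorname{diag}(\pi_0\tilde A,\,-\pi_1\tilde A).$$
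The unit vector $\tilde e=(\sqrt{\pi_1}\,\hat a,\sqrt{\pi_0}\,\hat a)$ is orthogonal to $e$. With $\lambda=\hat a'\tilde A\hat a$, direct multiplication gives
$$\kappa=(\pi_0-\pi_1)\lambda,\qquad\tilde e'\beta=\sqrt{\pi_0\pi_1}\,\lambda,\qquad\tilde e'H\tilde e=0 .$$
The inequality follows from $|\tilde e'\beta|\le|\beta|$. When $r=1$, the vectors $e$ and $\tilde e$ span the space, which gives the last claim. ∎

### A.4 Proof of Theorem 3.1

Step 4 above shows that $\epsilon$ is bounded above and below by constant multiples of $\|A\|/|a|$ when $\pi_1$ stays in a compact subset of $(0,1)$. By Propositions 3.2 and 3.4, the rejection probability tends to $\alpha$ whenever $\rho_n\to0$. Any fixed distribution with $\sigma>0$ has this property, so $\mathrm{Sz}(\alpha,\pi_1)\ge\alpha$.

*Part (c).* Fix $w$, and let $Z_i$ be Bernoulli with mean $\mu_n=1/2+c/\sqrt n$, where $c>0$. With $d=2\{1-k(1)\}>0$,
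$$g_i=d(\mu_n-\tfrac12)(Z_i-\mu_n),\qquad\omega=d\mu_n(1-\mu_n).$$
Assumption 2.2 holds. The Gaussian model has $r=1$ and $|a_n|/A_n\to4c$, so every positive ratio can be attained.

Under (2), the expression in braces in (3) is a negative constant times $\epsilon^2$ when $r=1$. Choose $c$ large and then $z''>z$ close to $z$. This gives $\liminf\mathcal R(z'';a_n,A_n)>\alpha$, and Proposition 3.2 yields $\mathrm{Sz}(\alpha,\pi_1)>\alpha$.

For the second claim, take $f(x)=x^2+2x/\sqrt{\pi_1}$. As $\pi_1\to0$,
$$\pi_1\{Q(N+G)-2Q(N)\}\to(N_1+G_1+1)^2+1-2(N_1+1)^2 .$$
If $2(N_1+1)^2<1$, the limit is positive for every $G$, so $p\to1$. This event has probability $\Phi(-1+2^{-1/2})-\Phi(-1-2^{-1/2})>0.34$. Proposition 3.2, applied at each fixed $\pi_1$, proves the claim.

*Part (a).* If $\alpha\le\alpha_0$, then $z\ge1$. Both the upper bound and its strict version follow from Proposition 3.2 and Theorem 3.3. If $\alpha>\alpha_0$, then (2) holds at $\pi_1=1/2$, and part (c) applies.

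*Part (b).* Now $z>1$. By the inequality in Proposition 3.4, the expression in braces in (3) is at least a positive constant times $\epsilon^2$, uniformly for $\pi_1$ near $1/2$ and critical values $z'$ near $z$. Hence $\mathcal R(z';a,A)\le2\bar\Phi(z')$ for all such $\pi_1$ and $z'$, provided that $\|A\|/|a|$ is below a fixed constant. By Proposition 3.2, there is $c_1>0$ such that every null sequence with $\pi_1$ near $1/2$ and $\rho_n\le c_1$ has $\limsup\mathbb P(\text{reject})\le\alpha$.

Suppose that (b) is false. Then there are shares $\pi^{(j)}\to1/2$ with $\mathrm{Sz}(\alpha,\pi^{(j)})>\alpha$. For each large $j$, the preceding paragraph lets us choose one experiment with
$$n\ge j,\qquad\ell_n\le1/j,\qquad|n_1/n-\pi^{(j)}|\le1/j,\qquad\rho_n>c_1,$$
and with rejection probability above $\alpha$. These experiments form a null sequence with limiting share $1/2$. This contradicts the strict inequality in (a). ∎

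### A.5 Proof of Theorem 3.5

Let $s_i=2D_i-1$ and $K(y)=\mathbb Ek(y-Z_1)$, so that $g_i=K(Z_i)-\mathbb EK(Z_1)$. In both constructions below, $\sqrt n\,\sigma\to\infty$ and $|g_i|\le C\sigma$. Assumption 2.2 follows. The quadratic terms in (1) and in its bootstrap version are $O_P(1/n)=o_P(\sigma/\sqrt n)$. The Lindeberg theorem, applied to the sample and conditionally to the bootstrap sample, therefore gives
$$t_n:=\frac{\sqrt n\,L_n}{4\sigma}\rightsquigarrow N(0,1),\qquad U_n^{\rm boot}=\Phi(t_n)+o_P(1). \tag{10}$$

Let $\tilde Y_i=Y_i+(1-D_i)\hat\tau$ and $\hat K_i=n^{-1}\sum_jk(\tilde Y_i-\tilde Y_j)$. With equal arms, the sum of the two empirical characteristic functions does not change under permutation. The identity $\|x\|^2-\|y\|^2=\langle x-y,x+y\rangle$ then shows that the permuted statistic is exactly
$$\frac4n\sum_is_i^*\hat K_i, \tag{11}$$
where the $s_i^*$ are the permuted signs. Its conditional mean is zero. Its conditional variance is $16\hat V/(n-1)$, where $\hat V$ is the empirical variance of the $\hat K_i$.

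Let $\delta=\hat\tau-\tau$. Within arm $d$, the average of $k(y-Z_j)$ differs from $K(y)$ by at most $\|\bar\xi_d\|$, for every $y$. Hence, uniformly in $i$,
$$\hat K_i=\tfrac12K(Z_i)+\tfrac12K(Z_i-s_i\delta)+O_P(n^{-1/2}). \tag{12}$$

*Part (a).* Write $Z_i=h_n\zeta_i$. By dominated convergence, $K(h_nx)\to m(x)$ for each $x$. Thus $\sigma^2\to\operatorname{Var}m(\zeta)>0$, and (10) holds.

The central limit theorem gives $|\delta|\to\infty$ and $\delta/h_n\to0$ in probability. For fixed $\eta>0$ and $|\delta|\le\eta h_n/2$,
$$K(h_nx\pm\delta)\le k(\delta)+\mathbb P(0<|\zeta-x|\le\eta)+k(\eta h_n/2).$$
Average over $x=\zeta_i$, let $n\to\infty$, and then let $\eta\to0$. This shows that $n^{-1}\sum_iK(Z_i-s_i\delta)\to0$ in probability. By (12), $\hat V/\sigma^2\to1/4$ in probability.

The $\hat K_i$ are bounded and $\hat V$ has a positive limit, so the central limit theorem for sampling without replacement applies to (11). It gives $U_n^{\rm perm}=\Phi(2t_n)+o_P(1)$. Together with (10), this proves (a).

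*Part (b).* Let $M=\lfloor n^{1/3}\rfloor$ and $I=\int k(y)\,dy$. With probability $1/2$, let $Z_i$ be uniform on the points $M,2M,\dots,M^2$. Otherwise let it be uniform on the interval $[-2IM,0]$. Then $MK(y)$ is uniformly bounded, and it converges

* to $1/2$ at the mass points;
* to $1/4$ at points of the interval whose distance from its endpoints diverges;
* to $0$ at points whose distance from the support diverges.

In particular, $M\sigma\to1/8$. So (10) holds, and the bootstrap rejection probability tends to $\alpha$.

The standard deviation and the range of $Z_i$ are both of order $M^2$. Thus $\delta$ is asymptotically normal with standard deviation of order $n^{1/6}$. It follows that $|\delta|\to\infty$ and $\delta/M\to0$ in probability. A shift by $\delta$ therefore moves every mass point far from the support. It leaves all but a vanishing fraction of the other observations well inside the interval.

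By (12), $M\hat K_i$ tends to $\frac12(\frac12+0)=\frac14$ at the mass points, and to $\frac12(\frac14+\frac14)=\frac14$ for all but a vanishing fraction of the remaining observations. Hence $\hat V=o_P(\sigma^2)$. By Chebyshev's inequality, both permutation critical values are $o_P(\sigma/\sqrt n)$. In view of (10), the permutation test rejects with probability tending to one. ∎
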